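## CONSISTENCY A POSTERIORI IN VAPNIK–CHERVONENKIS MODELS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** We study posterior distributions formed from i.i.d. data and a possibly incorrect model. We assume that the subgraphs of the densities form a Vapnik–Chervonenkis (VC) class. We also assume a domination condition, which holds if a set of densities of positive prior measure lies at finite Kullback–Leibler divergence from the true law. Then, for every prior, each fractional moment of the integrated likelihood is bounded on both sides by nonrandom Laplace integrals, up to an explicit polynomial factor. For priors that are or become proper, this replaces the uniform almost sure bound in Berk's consistency theorem by a weaker, nonrandom condition. The new condition is necessary and sufficient for exponential convergence under all such priors equivalent to the given one. No envelope, continuity, compactness or further tail condition on the prior is needed. Finite-sample and large-deviation bounds are given for proper priors, and normal mixtures with unrestricted covariances are treated.

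**1. Introduction.** Let $X,X_1,X_2,\dots$ be independent with common law $F$. A model $p(x|\theta)$ and a $\sigma$-finite prior $P$ on $\Theta$ are given, and $F$ need not belong to the model. Fix a positive function $p^*$, put $r_\theta(x)=p(x|\theta)p^*(x)$, and let

$$Z_n(A)=\int_A\prod_{i=1}^n r_\theta(X_i)\,dP,\qquad P_nA=Z_n(A)/Z_n(\Theta).\tag{1.1}$$

The posterior $P_n$ does not depend on $p^*$. Write $l_n(\theta)=n^{-1}\sum_1^n\ln r_\theta(X_i)$ and $\lambda(\theta)=E\ln r_\theta(X)$. Let $P\sup_A$ denote the essential supremum over $A$, and let $\lambda^*=P\sup_\Theta\lambda$.

Berk (1970, Theorem 3.3) proved that $P_nA\to0$ a.s. under three hypotheses:

(i) $\lambda$ exists and $\lambda^*>-\infty$;

(ii) for some $\gamma>0$, $\limsup P\sup_A l_n<\lambda^*-\gamma$ a.s.;

(iii) $P$ becomes proper, that is, a.s. $Z_s(\Theta)<\infty$ for some $s\ge0$.

Hypothesis (ii) is the difficult one. It bounds an integral by a supremum, so it fails whenever the likelihood is essentially unbounded on $A$. This already happens for a mixture of two normal laws.

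We show that (ii) can be dispensed with under the two assumptions in 1.1 below. These are that the model has finite VC dimension $d$, and that $p^*$ can be chosen so that $Er_\theta\le1$ while (i) holds. Put

$$\lambda_t(\theta)=t^{-1}\ln Er_\theta^t(X)\quad(0<t<1),\qquad \bar\lambda(A)=\lim_{t\downarrow0}P\sup\nolimits_A\lambda_t .$$

For every prior and every $n\ge d+2$ we prove that

$$\int_Ae^{n\lambda_t}\,dP\ \le\ \big(EZ_n(A)^t\big)^{1/t}\ \le\ C_n^{1/t}\int_Ae^{(n-d-1)\lambda_t}\,dP,\tag{1.2}$$

where $C_n=17(n+1)(en/d)^d$. Berk's guiding heuristic was to put $\lambda$ in place of $l_n$ under the integral. Since $\lambda_t\downarrow\lambda$ as $t\downarrow0$, (1.2) is a finite-sample form of that substitution.

If (iii) also holds, it follows that a.s.

$$\limsup n^{-1}\ln P_nA\le\bar\lambda(A)-\lambda^*.$$

Some equivalent prior attains this exponent when it is nonpositive. When it is positive, some equivalent prior has $P_nA\to1$. Under our assumptions, therefore, $\bar\lambda(A)<\lambda^*$ is the exact replacement for (ii). Neither assumption can simply be deleted. Corollary 4.4 is a version for arbitrary models that contains Berk's theorem.

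Later work on incorrect models has controlled the numerator of (1.1) in other ways. Bunke and Milhaud (1998) impose envelope and tail conditions in parametric families. Kleijn and van der Vaart (2006) cover the model by convex sets, and De Blasi and Walker (2013) use summability of prior masses. Shalizi (2009) assumes uniform convergence on sieves. Mildner (2026) weakens this to an almost sure bound on the prior mass of the parameters at which $l_n$ overshoots. The last two authors allow dependent data, which we do not.

The closest predecessor of (1.2) is the convexity argument of Kleijn and van der Vaart, from whom we take the idea of separation by a fractional moment. Ramamoorthi, Sriram and Martin (2015, Proposition 3) state it as follows: on a *convex* set of densities, a bound $\rho$ on a fractional moment for one observation gives the bound $\rho^n$ for every mixture of $n$-fold products. For nonconvex models, their Theorem 5 needs $L_1$-continuity of likelihood ratios and a summability or entropy condition. Proposition 3.2 shows that finite VC dimension, with domination, can take the place of convexity at polynomial cost.

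Bounds free of covering conditions are known when the likelihood is tempered (Zhang (2006); Bhattacharya, Pati and Yang (2019)). Baraud and Birgé (2020) use VC dimension after replacing the log-likelihood ratio by a bounded function. Our results concern the ordinary posterior.

Section 2 contains preliminaries, and Section 3 proves (1.2). Section 4 gives the convergence theorem and its converse. Section 5 treats large deviations and finite samples, and Section 6 gives two examples.

1.1 *Definitions and assumptions.* (a) The function $p$ is finite, nonnegative and jointly measurable. We never use that it integrates to one. Expectations are under $F$, and $A$ denotes a measurable set with $PA>0$.

(b) The *dimension* of a family $\{g_\theta\}$ of nonnegative functions is the VC dimension of the sets $\{(x,a):0<a<g_\theta(x)\}$. It is not increased by multiplying by a fixed positive function, taking a positive power, or truncating at a constant.

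(c) **Assumption (V).** *The family $\{p(\cdot|\theta)\}$ has dimension at most $d$, where $1\le d<\infty$.*

This holds whenever $x$ and $\theta$ are Euclidean and $p$ is definable in the real field with exponentiation. That structure is o-minimal (Wilkie (1996)), and definable families in o-minimal structures are VC classes (Laskowski (1992)). Thus (V) covers every density given by a finite formula in arithmetic operations, powers, $\exp$, $\ln$ and inequalities.

(d) **Assumption (D).** *The function $p^*$ is chosen so that $Er_\theta(X)\le1$ for all $\theta$ and $\lambda^*>-\infty$.*

Suppose that $F$ and the model have densities with respect to one measure, that of $F$ being $f$. Taking $p^*=1/f$ where $f>0$ makes $-\lambda$ the Kullback–Leibler divergence, and (D) asks only that it be finite on a set of positive prior measure. If instead the model has an envelope $g>0$, then $p^*=1/g$ gives the first part of (D) for every $F$.

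Assumptions (V) and (D) are in force in Sections 2–5, except in Corollary 4.4. We write $K_n=6(en/d)^d$.

**2. Preliminaries.** We first bound the chance that a whole sample falls in one small member of a VC class. The auxiliary sample in the proof goes back to Vapnik and Chervonenkis (1971). The idea of making it much longer than the original sample appears in Devroye (1982) and in Komlós, Pach and Woeginger (1992). We use the lemma of Sauer (1972): a class of VC dimension at most $d$ has at most $(em/d)^d$ traces on $m\ge d$ points.

LEMMA 2.1. *Let $G$ be a probability measure and $\{B_\theta\}$ a jointly measurable class of sets of VC dimension at most $d$, with $GB_\theta\le\pi$ for some $0<\pi\le1$. Let $\Pi$ be a probability measure on $\Theta$, let $n\ge d$, and put*
$$H=\{(y_1,\dots,y_n):\Pi(\theta:y_1,\dots,y_n\in B_\theta)>0\}.$$
*Then $G^nH\le K_n\pi^{n-d}$.*

PROOF. Let $m=\lceil n/\pi\rceil$ and let $Y_1,\dots,Y_m$ be independent with law $G$. Put $T_\theta=\{i\le m:Y_i\in B_\theta\}$, and let $\mathcal T$ be the collection of these index sets.

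For an $n$-element subset $I$ of $\{1,\dots,m\}$, let $c_I$ be the mean of $\binom{|T_\theta|}{n}^{-1}$ under $\Pi$ conditioned on $\{\theta:T_\theta\supset I\}$. Put $c_I=0$ if that set is $\Pi$-null. Then

$$\sum_Ic_I\le\sum_I\ \sum_{T\in\mathcal T,\ T\supset I}\binom{|T|}{n}^{-1}\le|\mathcal T|\le(em/d)^d.\tag{2.1}$$

All the $c_I$ have the same expectation. For $I=\{1,\dots,n\}$, the conditioned measure depends only on $Y_1,\dots,Y_n$. Given these and $\theta$, the variable $|T_\theta|-n$ is binomial with parameters $m-n$ and $GB_\theta\le\pi$. Since $\binom{n+j}{n}^{-1}$ decreases in $j$,

$$
\begin{aligned}
E\sum_Ic_I&\ge G^nH\,\binom mn\sum_{j=0}^{m-n}\binom{n+j}{n}^{-1}\binom{m-n}{j}\pi^j(1-\pi)^{m-n-j}\\
&=G^nH\ \pi^{-n}\sum_{j=0}^{m-n}\binom m{n+j}\pi^{n+j}(1-\pi)^{m-n-j}.
\end{aligned}
$$

The last sum is the chance that a binomial $(m,\pi)$ variable is at least $n$. It is at least $\frac12$, because $\pi\ge n/m$ and an integer mean of a binomial law is a median (Kaas and Buhrman (1980)). By (2.1), $G^nH\le2(em/d)^d\pi^n$. Finally,
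$$m^d\le(n/\pi)^d(1+1/n)^d\le e(n/\pi)^d,$$
and $2e<6$. $\square$

LEMMA 2.2. *Let $\{u_\theta\}$ be jointly measurable and of dimension at most $d$, with $0\le u_\theta\le1$ and $Eu_\theta(X)\le\pi$ for some $0<\pi\le1$. For every probability measure $\Pi$ and $n\ge d$,*
$$E\ \Pi\sup\nolimits_\Theta\prod_{i=1}^nu_\theta(X_i)\le K_n\pi^{n-d}.$$

PROOF. Apply Lemma 2.1 to $B_\theta=\{(x,a):0<a<u_\theta(x)\}$, with $G$ the product of $F$ and the uniform law on $(0,1)$.

Fix $x_1,\dots,x_n$ and let $H_x\subset(0,1)^n$ be the corresponding section of $H$. A point outside $H_x$ lies in the box $\prod_i(0,u_\theta(x_i))$ only for a $\Pi$-null set of $\theta$. By Fubini's theorem, for $\Pi$-almost every $\theta$ this box is contained in $H_x$ up to a Lebesgue null set. Hence $\Pi\sup_\Theta\prod_i u_\theta(x_i)$ is at most the volume of $H_x$. Now integrate over $x_1,\dots,x_n$. $\square$

We next identify $\bar\lambda(A)$. Let $\mathcal Q$ be the set of functions $q\ge0$ with $Eq(X)\le1$, identified when they agree $F$-a.e. Give it the metric $h(q,q')=E|\sqrt q-\sqrt{q'}|$. It is complete by Fatou's lemma.

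For $0<t<1$ the functions $q^t$, $q\in\mathcal Q$, are uniformly integrable. So $h$ metrizes convergence in $F$-probability, and $\lambda_t(q)=t^{-1}\ln Eq^t$ is continuous from $\mathcal Q$ to $[-\infty,0]$. It is nondecreasing in $t$. With $\lambda(q)=E\ln q$, we have

$$\lambda(q)\le\lambda_t(q)\le E(q^t-1)/t\ \downarrow\ \lambda(q)\qquad(t\downarrow0).$$

In particular $\lambda$ is upper semicontinuous on $\mathcal Q$. Define

$$\bar A=\{q\in\mathcal Q:\ P(\theta\in A:h(r_\theta,q)<\varepsilon)>0\text{ for all }\varepsilon>0\}.$$

LEMMA 2.3. *The set $\bar A$ is nonempty and compact, and $\bar\lambda(A)=\max_{q\in\bar A}\lambda(q)$. Moreover, $\bar\lambda(A)=P\sup_A\lambda$ for every $A$ if*

$$r_{\theta_j}\to q\text{ in probability}\quad\text{implies}\quad\limsup\lambda(\theta_j)\ge\lambda(q).\tag{2.2}$$

PROOF. A VC class of sets is totally bounded in $L_1$ of any probability measure (Dudley (1978)). Applied to subgraphs, this shows that $\{\sqrt{r_\theta}\wedge M\}$ is totally bounded in $L_1(F)$ for each $M$. Since $E(\sqrt{r_\theta}-M)^+\le1/M$, the family $\{r_\theta\}$ has compact closure in $\mathcal Q$.

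The map $\theta\mapsto r_\theta$ into that compact space is Borel, because each $h(r_\theta,q)$ is measurable in $\theta$. The set $\bar A$ is the support of the image of $P$ restricted to $A$. It is therefore nonempty and compact, and it contains $r_\theta$ for almost all $\theta\in A$.

By continuity, $P\sup_A\lambda_t=\max_{\bar A}\lambda_t$. The sets $\{q\in\bar A:\lambda_t(q)\ge\bar\lambda(A)\}$ are thus nonempty, compact and nested. A common point satisfies $\lambda(q)\ge\bar\lambda(A)$. The opposite inequality holds throughout $\bar A$, because $\lambda\le\lambda_t$.

Finally, a maximizing $q$ is the limit of some $r_{\theta_j}$ with $\lambda(\theta_j)\le P\sup_A\lambda$. So (2.2) gives $\bar\lambda(A)\le P\sup_A\lambda$. The reverse inequality always holds. $\square$

**3. Fractional moments of $Z_n$.** The remaining results rest on the following inequality.

THEOREM 3.1. *Assume* (V) *and* (D). *Then* (1.2) *holds for the $\sigma$-finite prior $P$, every $A$, every $0<t<1$ and every $n\ge d+2$.*

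REMARK. The $L_t$ "norm" of the likelihood at $\theta$ is $e^{n\lambda_t(\theta)}$. For $t<1$ the triangle inequality is reversed, and this is the left half of (1.2). The right half says that for VC likelihoods it nearly holds in the usual direction too.

We first treat the case of a uniform bound on $\lambda_t$.

PROPOSITION 3.2. *Assume* (V) *and* (D). *Let $\Pi$ be a probability measure, $0<t<1$ and $0<\rho\le1$. If $Er_\theta^t\le\rho$ for $\Pi$-almost all $\theta$, then for $n\ge d$*

$$E\Big(\int\prod_{i=1}^nr_\theta(X_i)\,d\Pi\Big)^t\le6\Big(\frac{en}d\Big)^d\rho^{\,n-d}.\tag{3.1}$$

PROOF. Discard the exceptional null set. We split the likelihood into a bounded factor, handled by its supremum, and a factor handled by its mean. Define $M\ge1$ by $M^{1-t}=n/(d\rho)$, and put

$$v_\theta=r_\theta\wedge M,\qquad w_\theta=r_\theta^t+M^{t-1}r_\theta .$$

Checking the cases $r_\theta\le M$ and $r_\theta>M$ gives $r_\theta\le v_\theta^{1-t}w_\theta$. Let

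$$V=\Pi\sup\nolimits_\Theta\prod_{i=1}^nv_\theta^t(X_i),\qquad W=\int\prod_{i=1}^nw_\theta(X_i)\,d\Pi .$$

The $t$th power of the integral in (3.1) is then at most $V^{1-t}W^t$.

Lemma 2.2, with $u_\theta=(v_\theta/M)^t$ and $\pi=\rho M^{-t}$, gives
$$EV\le K_nM^{td}\rho^{n-d}.$$
Since $Er_\theta\le1$, we have $Ew_\theta\le\rho(1+d/n)$, and so $EW\le e^d\rho^n$. By Hölder's inequality,

$$
\begin{aligned}
EV^{1-t}W^t&\le K_n^{1-t}\Big(\frac n{d\rho}\Big)^{td}\rho^{(n-d)(1-t)}\,e^{td}\rho^{nt}\\
&=K_n^{1-t}\Big(\frac{en}d\Big)^{td}\rho^{n-d}\ \le\ K_n\rho^{n-d}.\qquad\square
\end{aligned}
$$

PROOF OF THEOREM 3.1. If $\lambda_t(\theta)=-\infty$, then $r_\theta(X)=0$ a.s. By Fubini's theorem such $\theta$ contribute nothing to any term of (1.2), and we remove them from $A$.

For the lower bound, take $B\subset A$ with $0<J=\int_Be^{n\lambda_t}dP<\infty$. Jensen's inequality, for the probability measure $J^{-1}e^{n\lambda_t}dP$ on $B$, gives

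$$Z_n(B)^t\ge J^{t-1}\int_Be^{nt(l_n-\lambda_t)}e^{n\lambda_t}\,dP.$$

The right side has mean $J^t$. Let $B$ increase to $A$.

For the upper bound, put $\kappa=n-d-1$. We may suppose that $J=\int_Ae^{\kappa\lambda_t}dP$ is finite. Partition $A$ into the sets

$$A^{(j)}=\{\theta\in A:\ e^{-(j+1)/n}<Er_\theta^t\le e^{-j/n}\},\qquad j=0,1,\dots.$$

Markov's inequality gives $(PA^{(j)})^t\le J^te^{\kappa(j+1)/n}$. Applying Proposition 3.2 to $P$ normalized on $A^{(j)}$, when that set is not null, we obtain

$$EZ_n(A^{(j)})^t\le J^te^{\kappa(j+1)/n}K_ne^{-j(n-d)/n}\le eK_nJ^te^{-j/n}.$$

The function $z^t$ is subadditive, $\sum_je^{-j/n}\le n+1$, and $6e<17$. Hence $EZ_n(A)^t\le C_nJ^t$. $\square$

REMARK. Both exponents in (3.1) are best possible. Let $F$ be uniform on $\{1,\dots,d\}\times\{1,\dots,N\}$, and let $\Pi$ be uniform on $\Theta=\{1,\dots,N\}^d$. For $0<c<1$ put
$$r_\theta(j,i)=c+(1-c)N\,1\{i=\theta_j\}.$$
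Then $Er_\theta=1$. All the $r_\theta$ take the same two values, the larger one at exactly $d$ points, so the dimension is at most $d$.

As $N\to\infty$, we have $\rho=Er_\theta^t\to c^t$, and the observations are distinct with probability tending to one. In that event, if $n_j$ of them lie in row $j$, the integral in (3.1) equals $c^n\prod_j(1+n_j(1-c)/c)$. The ratio of the left side of (3.1) to $\rho^{n-d}$ therefore has lower limit at least
$$(1-c)^{dt}E\prod_jn_j^t .$$
Letting $c\to0$ shows that the exponent $n-d$ cannot be increased. Since $E\prod_jn_j^t\sim(n/d)^{dt}$, no power of $n$ below $n^d$ serves for all $t$.

**4. Convergence of $P_n$.** We now give the replacement for Berk's Theorem 3.3.

THEOREM 4.1. *Assume* (V) *and* (D), *and that $P$ becomes proper. Then for each $A$, a.s.,*

$$P\sup\nolimits_A\lambda\le\liminf n^{-1}\ln Z_n(A)\le\limsup n^{-1}\ln Z_n(A)\le\bar\lambda(A).\tag{4.1}$$

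*Consequently $\limsup n^{-1}\ln P_nA\le\bar\lambda(A)-\lambda^*$ a.s. In particular, if $\bar\lambda(A)<\lambda^*$, then a.s. $P_nA\to0$ exponentially fast.*

PROOF. The first inequality is Berk's. If $b<P\sup_A\lambda$, the set $B=\{\theta\in A:\lambda>b\}$ has positive measure. By the strong law and Fubini's theorem, a.s. $n(l_n-b)\to\infty$ almost everywhere on $B$. Fatou's lemma gives $e^{-nb}Z_n(B)\to\infty$.

For the last inequality, suppose first that $P$ is finite. Given $a>\bar\lambda(A)$, choose $t$ and a real $a'<a$ with $P\sup_A\lambda_t\le a'\le0$. Proposition 3.2 and Markov's inequality give

$$F\big(Z_n(A)>e^{na}\big)\le(PA)^tK_ne^{-tda'}e^{-nt(a-a')}.\tag{4.2}$$

This is summable, so the Borel–Cantelli lemma applies.

For general $P$, fix $s$ and condition on values of $X_1,\dots,X_s$ for which $Z_s(\Theta)<\infty$. The measure $d\Pi=\prod_{i\le s}r_\theta(X_i)\,dP$ is finite and absolutely continuous with respect to $P$, and

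$$Z_n(A)=\int_A\prod_{s<i\le n}r_\theta(X_i)\,d\Pi.\tag{4.3}$$

The finite case applies to $\Pi$ and $X_{s+1},X_{s+2},\dots$. Taking the union over $s$ proves (4.1).

By (4.3) and (D), $Z_n(\Theta)$ has conditional mean at most $Z_s(\Theta)$, so it stays finite a.s. The first inequality of (4.1), applied to $\Theta$, now shows that $P_n$ is eventually defined and gives the remaining claims. $\square$

REMARK. Theorem 3.1 also gives a bound adapted to the particular prior. If $t_n\in(0,1)$ and $nt_n/\ln n\to\infty$, then a.s.
$$\limsup n^{-1}\ln Z_n(A)\le\limsup n^{-1}\ln\int_Ae^{(n-d-1)\lambda_{t_n}}dP.$$
Indeed, $Z_n(A)$ exceeds $e^{n\varepsilon}$ times the integral with probability at most $C_ne^{-nt_n\varepsilon}$, which is summable.

Hypothesis (ii) depends on $P$ only through its null sets, and so do $\bar\lambda(A)$ and $\lambda^*$. Among criteria of that kind, Theorem 4.1 cannot be improved.

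THEOREM 4.2. *Assume* (V) *and* (D). *For each $A$ there is a probability measure $\tilde P$ equivalent to $P$ such that a.s.*
$$\lim n^{-1}\ln\tilde P_nA=\min\{0,\bar\lambda(A)-\lambda^*\},$$
*and such that $\tilde P_nA\to1$ a.s. if $\bar\lambda(A)>\lambda^*$.*

*Hence $\bar\lambda(A)<\lambda^*$ is necessary and sufficient for the posterior probability of $A$ to vanish exponentially fast, a.s., under every equivalent prior that becomes proper.*

PROOF. We add a measure that is thin wherever the likelihood can overshoot to one that is thick near the best point of $\bar A$. A similar contrast drives the example of Barron, Schervish and Wasserman (1999). Let $Q$ be a probability measure equivalent to $P$. A superscript on $Z_n$ indicates the prior.

We have $\max(\lambda_{1/k},\lambda^*)\downarrow\lambda^*$ almost everywhere. By Egorov's theorem there are increasing sets $B_j$ of positive measure with $QB_j\to1$ and $\bar\lambda(B_j)\le\lambda^*$. By Theorem 4.1 we can choose $n_1<n_2<\cdots$ so that
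$$F\big(Z_n^Q(B_j)>e^{n(\lambda^*+1/j)}\text{ for some }n\ge n_j\big)\le2^{-j}.$$
Let $Q_0$ have $Q$-density $1$ on $B_1$ and $\exp(-n_{j+1}^2)$ on $B_{j+1}\setminus B_j$. It is equivalent to $P$. For $n_j\le n<n_{j+1}$,
$$Z_n^{Q_0}(\Theta)\le Z_n^Q(B_j)+e^{-n^2}Z_n^Q(\Theta).$$
By (D), $Z_n^Q(\Theta)$ is a nonnegative supermartingale, hence a.s. bounded. The Borel–Cantelli lemma gives

$$\limsup n^{-1}\ln Z_n^{Q_0}(\Theta)\le\lambda^*\quad\text{a.s.}\tag{4.4}$$

If $\bar\lambda(A)=-\infty$, let $Q_1=0$. Otherwise Lemma 2.3 supplies $q\in\bar A$ with $\lambda(q)=\bar\lambda(A)$, and $q(X)>0$ a.s. For $n\ge2$, the set
$$D_n=\{\theta\in A:\ F(r_\theta<(1-1/n)q)\le n^{-3}\}$$
contains every $\theta\in A$ with $h(r_\theta,q)$ small enough. So $QD_n>0$. Put $Q_1=\sum_{n\ge2}n^{-2}Q(\cdot|D_n)$.

Consider the set of $\theta$ for which $r_\theta(X_i)<(1-1/n)q(X_i)$ for some $i\le n$. Its $Q(\cdot|D_n)$-measure has mean at most $n^{-2}$, so a.s. it is eventually below $\frac12$. From then on,

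$$Z_n^{Q_1}(A)\ge\tfrac12n^{-2}(1-1/n)^n\prod_{i=1}^nq(X_i).\tag{4.5}$$

Let $\tilde P$ be $Q_0+Q_1$, normalized. By (4.1), (4.5) and the strong law, $n^{-1}\ln Z_n^{\tilde P}(A)\to\bar\lambda(A)$. Since $Q_1A^c=0$, (4.4) and (4.1) give
$$\limsup n^{-1}\ln Z_n^{\tilde P}(A^c)\le\lambda^*\le\liminf n^{-1}\ln Z_n^{\tilde P}(\Theta).$$
Thus $n^{-1}\ln Z_n^{\tilde P}(\Theta)\to\max\{\bar\lambda(A),\lambda^*\}$, and the assertions follow. $\square$

REMARK. Berk's proof shows that (ii) gives exponential convergence for every equivalent proper prior. So under (V) and (D), (ii) implies $\bar\lambda(A)<\lambda^*$. Example I shows that the converse fails. When $\bar\lambda(A)=\lambda^*$, we do not decide whether slower convergence takes place.

Assumption (V) cannot be deleted from Theorem 4.1. The example of Barron, Schervish and Wasserman satisfies (D) with $\lambda^*=0$, and it has a set with $\bar\lambda(A)=-\infty$ whose posterior probability does not tend to zero.

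COROLLARY 4.3. *Assume* (V) *and* (D), *and that $P$ becomes proper.*

(a) *Let $\mathcal M=\{q\in\bar\Theta:\lambda(q)\ge\lambda^*\}$. For each open $U\supset\mathcal M$, a.s. $P_n(r_\theta\notin U)\to0$ exponentially fast. If $\mathcal M=\{q^*\}$, the posterior law of $r_\theta$ a.s. converges weakly to the point mass at $q^*$.*

(b) *If* (2.2) *holds, then for each $A$*

$$n^{-1}\ln P_nA\to P\sup\nolimits_A\lambda-\lambda^*\quad\text{a.s.}\tag{4.6}$$

PROOF. For (a), let $A=\{\theta:r_\theta\notin U\}$, which we may suppose is not null. Then $\bar A\subset\bar\Theta\setminus U$, so $\bar\lambda(A)<\lambda^*$ by Lemma 2.3. For weak convergence, use the balls of radius $1/k$ about $q^*$. For (b), apply (4.1) and Lemma 2.3 to $A$ and to $\Theta$. $\square$

The next statement applies to arbitrary models. It asks for a uniform bound only on what remains of the likelihood after a VC factor has been removed. The choice $g_\theta\equiv1$ gives Berk's theorem.

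COROLLARY 4.4. *Assume* (i) *and* (iii), *but not* (V) *or* (D). *Suppose that $r_\theta\le g_\theta e^{k_\theta}$ for $\theta\in A$, where $g\ge0$ and $k<\infty$ are jointly measurable, $\{g_\theta\}$ has finite dimension, and $Eg_\theta\le1$. Let $\bar\lambda_g(A)$ be $\bar\lambda(A)$ computed for $g$. Suppose also that, for some real $a$,*
$$\limsup P\sup\nolimits_A\,n^{-1}\sum_{i=1}^nk_\theta(X_i)\le a\ \text{ a.s.},\qquad a+\bar\lambda_g(A)<\lambda^*.$$
*Then a.s. $P_nA\to0$ exponentially fast, a finite number divided by $\infty$ being read as $0$.*

PROOF. The integral (4.3) is at most
$$\exp\Big\{P\sup\nolimits_A\sum_{s<i\le n}k_\theta(X_i)\Big\}\int_A\prod_{s<i\le n}g_\theta(X_i)\,d\Pi.$$
Apply the hypothesis on $k$, and (4.2) for $g$, to the sequence $X_{s+1},X_{s+2},\dots$. This gives $\limsup n^{-1}\ln Z_n(A)\le a+\bar\lambda_g(A)$. The lower bound for $Z_n(\Theta)$ in (4.1) used only (i). $\square$

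**5. Large deviations and finite samples.** In this section $P$ is a probability measure. Theorem 3.1 then gives the exact growth rate of every fractional moment:
$$\lim n^{-1}\ln EZ_n(A)^t=P\sup\nolimits_A\ln Er_\theta^t,\qquad 0<t<1.$$

Berk's Theorem 5.3, which also allows improper priors, assumes continuity, a Wald-type condition at infinity, and two-sided exponential moments for local suprema of the log-likelihood. For proper priors in our setting, a one-sided moment at some good parameter values is enough.

THEOREM 5.1. *Assume* (V) *and* (D), *and let $P$ be a probability measure. Let $b>\bar\lambda(A)$. Suppose that, for all $\theta$ in a set of positive measure, $\lambda(\theta)>b$ and $Er_\theta^{-u}<\infty$ for some $u=u(\theta)>0$. Then for $0<\gamma<b-\bar\lambda(A)$ there are $c<\infty$ and $\beta<1$ such that*
$$F(P_nA>e^{-n\gamma})\le c\beta^n\quad\text{for all }n.$$

PROOF. For such $\theta$, $-u^{-1}\ln Er_\theta^{-u}\to\lambda(\theta)$ as $u\downarrow0$. Hence for some $u>0$ the set $B=\{\theta:Er_\theta^{-u}\le e^{-ub}\}$ has positive measure. By convexity of $z^{-u}$,
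$$EZ_n(\Theta)^{-u}\le EZ_n(B)^{-u}\le(PB)^{-u}e^{-nub}.$$

Choose $a$ with $\bar\lambda(A)<a<b-\gamma$. If $P_nA>e^{-n\gamma}$, then either $Z_n(A)>e^{na}$ or $Z_n(\Theta)<e^{n(a+\gamma)}$. The first event has exponentially small probability by (4.2). The second has probability at most $(PB)^{-u}e^{-nu(b-a-\gamma)}$. $\square$

The next bound needs no additional moment.

THEOREM 5.2. *Assume* (V) *and* (D), *and let $P$ be a probability measure. For $0<t<1$ and $n\ge d+2$,*

$$(n-d-1)\,E\int(-\lambda_t)\,dP_n\le-\ln\int e^{n\lambda}\,dP+t^{-1}\ln C_n.\tag{5.1}$$

PROOF. Put $\kappa=n-d-1$. The posterior is a.s. carried by $\{\lambda_t>-\infty\}$. Apply Theorem 3.1 to the measure $e^{-\kappa\lambda_t}dP$ on this set. It shows that
$$Y=Z_n(\Theta)\int e^{-\kappa\lambda_t}dP_n$$
satisfies $EY^t\le C_n$. By Jensen's inequality,
$$\kappa\int(-\lambda_t)\,dP_n\le\ln Y-\ln Z_n(\Theta),\qquad E\ln Y\le t^{-1}\ln C_n .$$

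Now let $J=\int e^{n\lambda}dP$ and $d\Pi=J^{-1}e^{n\lambda}dP$. Jensen's inequality also gives
$$\ln Z_n(\Theta)\ge\ln J+n\int(l_n-\lambda)\,d\Pi.$$
The last integral has mean zero by Fubini's theorem, which applies because $E|\ln r_\theta|\le2+|\lambda|$ and $|\lambda|e^{n\lambda}$ is bounded. Hence $E\ln Z_n(\Theta)\ge\ln J$, and (5.1) follows. $\square$

When $p^*=1/f$, $-\lambda_t$ is the Rényi divergence of order $1-t$ between $F$ and $p(\cdot|\theta)$. Thus (5.1) has the form of the inequalities of Zhang (2006) and of Bhattacharya, Pati and Yang (2019) for tempered posteriors. For the ordinary posterior in a VC model, the complexity term added to the risk is of order $d\ln n/(nt)$, whatever the prior.

**6. Examples.**

I. *Normal mixtures.* Let $p(\cdot|\theta)$ be a mixture of $k$ nondegenerate normal densities on $R^\nu$, with unrestricted weights, means and covariances. Then (V) holds by 1.1(c). Put $L(\theta)=E\ln p(X|\theta)$.

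PROPOSITION 6.1. *Let $E|X|^2<\infty$.*

(a) *Suppose $F$ has a Lebesgue density $f$ with $E\ln^+f(X)<\infty$. Then for every prior that becomes proper and every $A$,*
$$n^{-1}\ln P_nA\to P\sup\nolimits_AL-P\sup\nolimits_\Theta L\quad\text{a.s.}$$

(b) *Suppose $F$ has no such density, $k\ge2$, and $L$ is bounded above. Then there are a proper prior and a set $A$ with $P\sup_AL<P\sup_\Theta L$ for which $\limsup Z_n(A)/Z_n(A^c)=\infty$ a.s.*

PROOF. Let $\varphi$ be the standard normal density.

(a) Since $\ln(1/f)\le\varphi/f+\ln(1/\varphi)$, the variable $\ln f(X)$ is integrable. So (D) holds with $p^*=1/f$, and $\lambda=L-E\ln f$. By Corollary 4.3(b), it remains to check (2.2).

Let $r_{\theta_j}\to q$ in probability. Pass to a subsequence along which the weights converge and the parameter $(\xi,\Sigma)$ of each component either converges to a nondegenerate value or leaves every compact set. The Hellinger affinity of a component with $\varphi$ is
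$$(\det\Sigma)^{1/4}\det\big(\tfrac12(\Sigma+I)\big)^{-1/2}\exp\{-\tfrac14\xi'(\Sigma+I)^{-1}\xi\}.$$
In the second case this tends to zero. The component then tends to zero in $\varphi$-probability, and hence in $F$-probability.

If no convergent component has positive limiting weight, then $q=0$ and there is nothing to prove. Otherwise $\ln p(x|\theta_j)\ge-c(1+|x|^2)$ for some $c$ and all large $j$. Fatou's lemma then gives $\liminf\lambda(\theta_j)\ge\lambda(q)$ along the subsequence.

(b) Let $\varphi_z=\varphi(\cdot-z)$, and let $\psi_{\xi,\sigma}$ be the $N(\xi,\sigma^2I)$ density. The law $F$ has no atoms, since a narrow component at an atom would make $L$ unbounded. Hence $\psi_{\xi,\sigma}\to0$ in $F$-probability as $\sigma\to0$, uniformly in $\xi$.

The logarithm of $(\varphi_z+\psi_{\xi,\sigma})/(\varphi+\psi_{\xi,\sigma})$ lies between $0$ and $\ln(\varphi_z/\varphi)$. By dominated convergence,

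$$\limsup_{\sigma\to0}\ \sup_\xi E\ln\tfrac12(\varphi_z+\psi_{\xi,\sigma})\le\sup L+z'EX-\tfrac12|z|^2.\tag{6.1}$$

We may therefore fix $z$ and $\sigma_0$ so that $L\le E\ln\varphi-1$ on the set $A$ of mixtures $\frac12(\varphi_z+\psi_{\xi,\sigma})$ with $\sigma\le\sigma_0$.

Put $f_\sigma=\int\psi_{\xi,\sigma}\,F(d\xi)$. Up to a positive constant, $f_\sigma(x)$ is at least the ratio of the $F$-measure to the volume of the ball of radius $\sigma$ about $x$. By the differentiation theorem for measures, this ratio tends to $+\infty$ almost everywhere for the singular part of $F$. Almost everywhere for the absolutely continuous part, it tends to the density of that part. The hypothesis and Fatou's lemma thus give $E\ln^+f_\sigma(X)\to\infty$.

Choose $\sigma_j\le\sigma_0$ with $E\ln^+f_{\sigma_j}\ge2j$. Then $g=\sum_{j\ge1}2^{-j}f_{\sigma_j}$ has $E\ln^+g=\infty$.

Let $P$ put mass $\frac12$ at a parameter representing $\varphi$. Spread the other half over $A$ by drawing $\xi$ from $F$ and, independently, taking $\sigma=\sigma_j$ with probability $2^{-j}$. Since $\varphi\le1$,
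$$Z_n(A)/Z_n(A^c)\ge2^{-n}g(X_n)\prod_{i<n}\frac{\varphi_z(X_i)}{\varphi(X_i)}.$$
The product has a finite exponential rate by the strong law. The second Borel–Cantelli lemma gives $\limsup n^{-1}\ln g(X_n)=\infty$ a.s., which completes the proof. $\square$

Part (a) lies outside Berk's theorem when $k\ge2$ and $P$ charges every open set. Inequality (6.1) also holds in case (a). It shows that, for each $\delta>0$, the open set $A=\{\lambda<\lambda^*-\delta\}$ contains $\frac12(\varphi_z+\psi_{X_1,\sigma})$ for a suitable $z$ and all small $\sigma$. Thus $P\sup_Al_n=\infty$ for every $n$. Nevertheless $P_nA$ vanishes at exactly the rate predicted by Berk's heuristic.

Part (b) shows that (D) cannot be deleted. Its hypotheses can hold with $F$ absolutely continuous, so that the posterior is well defined. On the line, let $F$ mix the uniform laws on the sets
$$\{x\in[0,1]:2^jx\bmod1\le2^{-j}\},\qquad j\ge1,$$
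with weights proportional to $j^{-2}$. Then $E\ln^+f=\infty$, while $FI\le3|I|^{1/2}$ for every interval $I$. A normal density with mean $\xi$ is at most $1/|x-\xi|$, so $L$ is bounded above.

II. *Cauchy location and scale.* Berk was unable to verify his sufficient conditions for $p(x|\theta)=\sigma/[\pi(\sigma^2+(x-\xi)^2)]$. The present results avoid that verification when $F$ has finite Kullback–Leibler divergence from the standard Cauchy law.

The ratio of two Cauchy densities is bounded, so (D) holds, and (V) holds by 1.1(c). Along a convergent parameter sequence, $\ln p$ converges uniformly in $x$. A sequence leaving every compact set has a subsequence along which $p\to0$ at all but at most one $x$. Hence (2.2) holds, and (4.6) is valid for every prior that becomes proper.

Moreover, $\lambda$ is continuous, and it tends to $-\infty$ off compact sets by upper semicontinuity on $\mathcal Q$. So if $P$ also charges every open set, then $P_nU\to1$ a.s. for each open $U$ containing the maximizers of $\lambda$.
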